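# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR SPLIT EQUALITY GENERALIZED EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Izuchukwu and Mewomo stated a strong convergence theorem for a Halpern-type method in $p$-uniformly convex and uniformly smooth Banach spaces. The method seeks a solution of a split equality generalized equilibrium problem that is fixed by two uniformly asymptotically regular Bregman relatively nonexpansive semigroups. As printed, the theorem is false. We prove it after three corrections: the step size is bounded in terms of both linear operators together, the resolvents are compatible with the Bregman distance of the algorithm, and a sign in the skew-symmetry condition is repaired. Examples show that none of these can be omitted. The proof uses one inequality and one subsequence argument, with no preliminary boundedness lemma and no division into cases. It also removes the Lipschitz hypothesis on the semigroups and identifies the limit.

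**Keywords.** Bregman distance; Generalized equilibrium problem; Halpern iteration; Relatively nonexpansive semigroup; Split equality problem.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E_1$. Given $F,\phi:C\times C\to\mathbb R$, the Generalized Equilibrium Problem asks for $\bar x\in C$ with

$$F(\bar x,y)+\phi(\bar x,y)-\phi(\bar x,\bar x)\ge 0,\quad \forall\, y\in C. \tag{1.1}$$

Its solution set is written $GEP(F,\phi)$. The case $\phi=0$ is the equilibrium problem of Blum and Oettli [2].

Extending the split feasibility problem of Censor and Elfving [3], Moudafi [4] coupled two constraints by an equation $Ax=By$, where $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded linear operators. Ma et al. [5] studied this coupling for equilibrium problems. Kazmi et al. [6] treated (1.1) by Bregman resolvents, and Cholamjiak and Sunthrayuth [7] applied Halpern's iteration [8] to split feasibility with a semigroup constraint.

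In 2022, Abass, Izuchukwu and Mewomo [1] combined these problems. Take a second nonempty closed convex set $Q\subset E_2$, bifunctions $G,\psi$ on $Q$, and semigroups $U=\{T(t)\}$ on $C$ and $V=\{S(t)\}$ on $Q$. The aim is to find a point of

$$\Gamma=\{(x,y):\ x\in Fix(U)\cap GEP(F,\phi),\ y\in Fix(V)\cap GEP(G,\psi),\ Ax=By\}.$$

In the notation of Section 2, their method starts from arbitrary $(x_1,y_1)$ and $(u,v)$ in $E_1\times E_2$ and reads

$$\begin{cases}
u_n\in res^f_{F,\phi}\,x_n,\qquad v_n\in res^g_{G,\psi}\,y_n,\\
w_n=\Pi_CJ_1^{-1}[J_1u_n-\gamma_nA^*J_3(Au_n-Bv_n)],\\
z_n=\Pi_QJ_2^{-1}[J_2v_n+\gamma_nB^*J_3(Au_n-Bv_n)],\\
J_1x_{n+1}=\alpha_nJ_1u+(1-\alpha_n)[\beta_nJ_1w_n+(1-\beta_n)J_1T(t_n)w_n],\\
J_2y_{n+1}=\alpha_nJ_2v+(1-\alpha_n)[\beta_nJ_2z_n+(1-\beta_n)J_2S(s_n)z_n].
\end{cases}\tag{1.2}$$

Their main result, [1, Theorem 3.1], asserts that $(x_n,y_n)$ converges strongly to a point of $\Gamma$. That statement cannot be proved as printed, and we make three corrections.

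1. **Step size.** For an upper bound $\rho$ of $\{\gamma_n\}$, the printed conditions are $\rho^{q-1}C_q\|A\|^q\le q$ and $\rho^{q-1}D_q\|B\|^q\le q$. We require the *sum* of the two left sides to be less than $q$. This keeps the coefficient in [1, (3.4)] bounded away from zero.
2. **Resolvents.** In [1], the Legendre functions $f,g$ are unrelated to the duality mappings in (1.2). We require inequality (2.8) below, which is used without justification in [1, (3.30)–(3.31)]. We prove that it holds when $f$ and $g$ are $\frac1p\|\cdot\|^p$.
3. **Skew-symmetry.** The last term in [1, Assumption 2.2(i)] is printed as $-\phi(y,y)$. We use the usual $+\phi(y,y)$.

Section 4 gives a counterexample when any one correction is left out. With all three, Theorem 3.1 proves the full conclusion under the remaining hypotheses of [1], several of which turn out to be unnecessary.

The closest earlier arguments are those of Nilsrakoo and Saejung [9] and of Aoyama, Kimura and Kohsaka [10] for relatively nonexpansive mappings, and their adaptations in [7, 1]. The pattern is to prove boundedness, derive two different recursions, and treat two cases with the lemmas of Maingé [11] and Xu [12]. Saejung and Yotkaew [13] placed the case analysis in a lemma on real sequences; see [14, Lemma 3.1] for a recent lemma of a similar kind.

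We instead keep the negative terms in an exact identity for Bregman distances. This gives a single recursion, (3.4). If the desired contraction estimate failed infinitely often, that recursion would produce a point of $\Gamma$ closer to the anchor $(u,v)$ than its projection onto $\Gamma$. It also bounds the iterates at those indices, so no separate boundedness argument is needed.

The ingredients are known. The three-point identity is from [15], the projected Bregman step for split problems goes back to [16], and the product-space treatment of $Ax=By$ is standard. Examining only the unfavourable indices is the idea behind [11, 13]. Comparing distances to the anchor is familiar from Haugazeau-type methods [17, 18], and our last step is the elementary argument behind Xu's lemma. The contribution is their arrangement into a direct proof.

## 2. Preliminaries

Throughout, $\frac1p+\frac1q=1$, the real Banach spaces $E_1,E_2$ are $p$-uniformly convex and uniformly smooth, and $E_3$ is smooth. The duality mapping $J_i:E_i\to E_i^*$ is defined by $\langle J_ix,x\rangle=\|x\|^p$ and $\|J_ix\|=\|x\|^{p-1}$. We describe the notation for $E_1$ and write $J=J_1$. Everything applies equally to $E_2$.

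The space $E_1$ is reflexive, $J$ is the gradient of $\frac1p\|\cdot\|^p$ and is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets [19]. Since $E_1^*$ is $q$-uniformly smooth, there is a constant $C_q>0$ such that [20]

$$\|\xi+\eta\|^q\le\|\xi\|^q+q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\quad\forall\,\xi,\eta\in E_1^*.\tag{2.1}$$

We write $D_q$ for such a constant for $E_2^*$. The Bregman distance is

$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p .$$

It is continuous, strictly convex and coercive in $x$. Hence $\Delta(\cdot,y)$ has a unique minimizer $w=\Pi_Cy$ on $C$, and the optimality condition is

$$\langle Jw-Jy,z-w\rangle\ge0,\quad\forall\,z\in C.\tag{2.2}$$

**Lemma 2.1.** *For $x,y,z\in E_1$ and $\eta\in E_1^*$,*

$$\Delta(z,x)=\Delta(z,y)+\Delta(y,x)+\langle Jy-Jx,z-y\rangle,\tag{2.3}$$

$$\langle\eta,x-y\rangle\le\Delta(x,y)+\tfrac{C_q}{q}\|\eta\|^q,\tag{2.4}$$

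$$\Delta(x,y)\ge\tfrac1pC_q^{1-p}\|x-y\|^p.\tag{2.5}$$

*If $Jy=\sum_i\lambda_iJx_i$ is a finite convex combination, then*

$$\Delta(z,y)=\sum_i\lambda_i\,[\Delta(z,x_i)-\Delta(y,x_i)].\tag{2.6}$$

*Proof.* Expanding the definition gives (2.3). Averaging (2.3) over $x=x_i$ cancels the last term and gives (2.6). By Young's inequality and (2.1),

$$\langle Jy+\eta,x\rangle\le\tfrac1p\|x\|^p+\tfrac1q\|Jy+\eta\|^q\le\tfrac1p\|x\|^p+\tfrac1q\|y\|^p+\langle\eta,y\rangle+\tfrac{C_q}q\|\eta\|^q,$$

which is (2.4). Maximizing $\langle\eta,x-y\rangle-\frac{C_q}q\|\eta\|^q$ over $\eta$ gives (2.5). □

**Definition 2.1.** Let $U=\{T(t)\}_{t\ge0}$ be a semigroup of mappings of $C$ into itself, with common fixed point set $Fix(U)\neq\emptyset$. It is *Bregman relatively nonexpansive* if

(a) $\Delta(z,T(t)x)\le\Delta(z,x)$ for all $z\in Fix(U)$, $x\in C$ and $t\ge0$;

(b) $z\in Fix(U)$ whenever $c_k\in C$, $c_k\rightharpoonup z$ and $c_k-T(t)c_k\to0$ for every $t\geq 0$.

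It is *uniformly asymptotically regular* (u.a.r.) if, for every $t\ge0$ and every bounded $W\subset C$,

$$\lim_{s\to\infty}\ \sup_{x\in W}\|JT(s)x-JT(t)T(s)x\|=0.$$

Condition (b) is the hypothesis $Fix(U)=\hat{Fix}(U)$ of [1]. The inclusion $T(t)C\subset C$ is implicit there, since the mappings are composed. Both orders of the arguments of $\Delta$ occur in [1]. Its computations, such as [1, (3.2)], use the transpose of our $\Delta$, and in that convention its semigroup inequality is (a).

**Assumption 2.1.** For $x,y,z\in C$, we have $F(x,x)=0$, $F(x,y)+F(y,x)\le0$ and $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$. Each $F(x,\cdot)$ is convex and lower semicontinuous.

**Assumption 2.2.** The bifunction $\phi$ is continuous and convex in its second argument, and $\phi(x,x)-\phi(x,y)-\phi(y,x)+\phi(y,y)\ge0$ for $x,y\in C$.

Under these assumptions, $H(x,y):=F(x,y)+\phi(x,y)-\phi(x,x)$ again satisfies Assumption 2.1. For a differentiable convex function $f:E_1\to\mathbb R$, let $res^f_{F,\phi}\,x$ be the set of $x'\in C$ such that

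$$H(x',y)+\langle\nabla f(x')-\nabla f(x),y-x'\rangle\ge0,\quad\forall\,y\in C.\tag{2.7}$$

This set is a single point when $f$ is a Legendre function with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ [21]. That fact only ensures that (1.2) can be run, and our proof does not use it.

**Definition 2.2.** We call $f$ *compatible* with $(F,\phi)$ if $\nabla f$ is uniformly continuous on bounded sets and

$$\Delta(z,x')+\Delta(x',x)\le\Delta(z,x)\tag{2.8}$$

whenever $x\in E_1$, $x'\in res^f_{F,\phi}\,x$ and $z\in GEP(F,\phi)$.

The continuity requirement holds if $f$ is bounded and uniformly Fréchet differentiable on bounded sets [22], as assumed in [1]. Thus only (2.8) is an additional hypothesis.

The next lemma is standard (compare [2, 17]), and we include its proof.

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $U$ be Bregman relatively nonexpansive. Then*

(i) $GEP(F,\phi)=\{z\in C: H(y,z)\le0\ \ \forall\,y\in C\}$;

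(ii) *$GEP(F,\phi)$ and $Fix(U)$ are closed and convex;*

(iii) *$f=\frac1p\|\cdot\|^p$ is compatible with $(F,\phi)$.*

*Proof.* (i) Monotonicity of $H$ gives the inclusion $\subset$. For $z$ in the right side, $y\in C$ and $y_t=z+t(y-z)$ with $0<t<1$,

$$0=H(y_t,y_t)\le tH(y_t,y)+(1-t)H(y_t,z)\le tH(y_t,y).$$

Divide by $t$ and let $t\downarrow0$ to obtain $H(z,y)\ge0$.

(ii) For $GEP(F,\phi)$, use (i). The set $Fix(U)$ consists of the $z\in C$ that satisfy all the inequalities in Definition 2.1(a), as the choice $x=z$ shows. These inequalities are affine and continuous in $z$.

(iii) By (2.7) and (i), $\langle Jx'-Jx,z-x'\rangle\ge-H(x',z)\ge0$. Now apply (2.3). □

## 3. Main Results

We work under the following hypotheses, with the spaces as in Section 2.

**(H1)** $F,G$ satisfy Assumption 2.1, and $\phi,\psi$ satisfy Assumption 2.2. The functions $f$ and $g$ are compatible with $(F,\phi)$ and $(G,\psi)$, respectively. By Lemma 2.2(iii), both may always be taken to be $\frac1p\|\cdot\|^p$.

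**(H2)** $U$ and $V$ are u.a.r. Bregman relatively nonexpansive semigroups, and $\Gamma\ne\emptyset$.

**(H3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<a\le\beta_n\le b<1$, and the positive numbers $s_n,t_n$ tend to $\infty$.

**(H4)** $0<\gamma\le\gamma_n\le\rho$ and $\rho^{q-1}N<q$, where $N=C_q\|A\|^q+D_q\|B\|^q$.

On $E_1\times E_2$, let $J=(J_1,J_2)$ and let $\Delta$ be the sum of the two Bregman distances. Put $L(x,y)=Ax-By$, so that $L^*\zeta=(A^*\zeta,-B^*\zeta)$. We apply the formulas of Section 2 to pairs by adding the two components. For sequences satisfying (1.2), write

$$\mathbf a=(u,v),\quad\mathbf x_n=(x_n,y_n),\quad\mathbf u_n=(u_n,v_n),\quad\mathbf w_n=(w_n,z_n),\quad\mathbf m_n=(T(t_n)w_n,S(s_n)z_n).$$

By (H4), we can fix $\theta\in(0,1)$ with $\rho^{q-1}N\le q\theta^q$. Define the nonnegative residual

$$\begin{aligned}r_n={}&\Delta(\mathbf u_n,\mathbf x_n)+(1-\theta)\big[\Delta(\mathbf w_n,\mathbf u_n)+\gamma_n\|L\mathbf u_n\|^p\big]\\&+\beta_n\Delta(\mathbf x_{n+1},\mathbf w_n)+(1-\beta_n)\Delta(\mathbf x_{n+1},\mathbf m_n).\end{aligned}\tag{3.1}$$

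**Lemma 3.1.** *Under* (H1)–(H4), *for every $\mathbf z\in\Gamma$ and every $n$,*

$$\Delta(\mathbf z,\mathbf x_{n+1})\le(1-\alpha_n)[\Delta(\mathbf z,\mathbf x_n)-r_n]+\alpha_n[\Delta(\mathbf z,\mathbf a)-\Delta(\mathbf x_{n+1},\mathbf a)].$$

*Proof.* Put $\zeta=J_3L\mathbf u_n$. By (2.2), $\langle J\mathbf w_n-J\mathbf u_n+\gamma_nL^*\zeta,\mathbf z-\mathbf w_n\rangle\ge0$. Since $L\mathbf z=0$, identity (2.3) gives

$$\begin{aligned}\Delta(\mathbf z,\mathbf u_n)-\Delta(\mathbf z,\mathbf w_n)&\ge\Delta(\mathbf w_n,\mathbf u_n)+\gamma_n\langle\zeta,L\mathbf w_n\rangle\\&=\Delta(\mathbf w_n,\mathbf u_n)+\gamma_n\|L\mathbf u_n\|^p-\gamma_n\langle L^*\zeta,\mathbf u_n-\mathbf w_n\rangle.\end{aligned}\tag{3.2}$$

Apply (2.4) with $\eta=-\gamma_nL^*\zeta/\theta$ and multiply by $\theta$. As $\|\zeta\|^q=\|L\mathbf u_n\|^p$,

$$\gamma_n\langle L^*\zeta,\mathbf u_n-\mathbf w_n\rangle\le\theta\Delta(\mathbf w_n,\mathbf u_n)+\frac{\gamma_n^qN}{q\,\theta^{q-1}}\|L\mathbf u_n\|^p\le\theta\big[\Delta(\mathbf w_n,\mathbf u_n)+\gamma_n\|L\mathbf u_n\|^p\big].$$

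Together with (3.2), (2.8) and Definition 2.1(a), this yields

$$\Delta(\mathbf z,\mathbf m_n)\le\Delta(\mathbf z,\mathbf w_n)\le\Delta(\mathbf z,\mathbf x_n)-\Delta(\mathbf u_n,\mathbf x_n)-(1-\theta)\big[\Delta(\mathbf w_n,\mathbf u_n)+\gamma_n\|L\mathbf u_n\|^p\big].\tag{3.3}$$

Finally, $J\mathbf x_{n+1}$ is a convex combination of $J\mathbf a$, $J\mathbf w_n$ and $J\mathbf m_n$, so (2.6) reads

$$\begin{aligned}\Delta(\mathbf z,\mathbf x_{n+1})={}&\alpha_n[\Delta(\mathbf z,\mathbf a)-\Delta(\mathbf x_{n+1},\mathbf a)]\\&+(1-\alpha_n)\beta_n[\Delta(\mathbf z,\mathbf w_n)-\Delta(\mathbf x_{n+1},\mathbf w_n)]\\&+(1-\alpha_n)(1-\beta_n)[\Delta(\mathbf z,\mathbf m_n)-\Delta(\mathbf x_{n+1},\mathbf m_n)].\end{aligned}$$

Substituting (3.3) completes the proof. □

**Theorem 3.1.** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth Banach spaces, let $E_3$ be a smooth Banach space, and assume* (H1)–(H4). *Then every sequence $\{(x_n,y_n)\}$ satisfying* (1.2) *converges strongly to the point of $\Gamma$ that minimizes $\Delta(x,u)+\Delta(y,v)$ over $(x,y)\in\Gamma$.*

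*Proof.* By Lemma 2.2(ii), $\Gamma$ is closed and convex, so $\Delta(\cdot,\mathbf a)$ has a unique minimizer $\mathbf z$ on $\Gamma$. Put $\mu=\Delta(\mathbf z,\mathbf a)$ and $d_n=\Delta(\mathbf z,\mathbf x_n)$. Lemma 3.1 says that

$$d_{n+1}\le(1-\alpha_n)(d_n-r_n)+\alpha_n[\mu-\Delta(\mathbf x_{n+1},\mathbf a)].\tag{3.4}$$

Fix $\varepsilon>0$. We claim that

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\varepsilon\quad\text{for all large }n.\tag{3.5}$$

Suppose not. Then, by (3.4), there is an infinite set $I$ of indices for which

$$(1-\alpha_n)r_n+\alpha_n\Delta(\mathbf x_{n+1},\mathbf a)<\alpha_n(\mu-\varepsilon).$$

Both terms on the left are nonnegative and $\alpha_n\to0$. Hence, along $I$,

$$\Delta(\mathbf x_{n+1},\mathbf a)<\mu-\varepsilon\qquad\text{and}\qquad r_n\to0.\tag{3.6}$$

By (2.5), the first relation makes $\{\mathbf x_{n+1}\}_{n\in I}$ bounded. After shrinking $I$, it converges weakly to some $\bar{\mathbf x}=(\bar x,\bar y)$, and weak lower semicontinuity gives $\Delta(\bar{\mathbf x},\mathbf a)\le\mu-\varepsilon$.

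All limits in the proof of the claim are now taken along $I$. By (3.1) and (2.5), the relation $r_n\to0$ implies that $L\mathbf u_n\to0$ and that each of $\mathbf w_n,\mathbf m_n,\mathbf u_n,\mathbf x_n$ differs from $\mathbf x_{n+1}$ by a norm-null sequence. These four sequences are therefore bounded and converge weakly to $\bar{\mathbf x}$. In particular, $\bar{\mathbf x}\in C\times Q$ and $A\bar x=B\bar y$.

For $y\in C$, monotonicity and (2.7) give

$$H(y,u_n)\le\langle\nabla f(u_n)-\nabla f(x_n),y-u_n\rangle\to0.$$

Since $H(y,\cdot)$ is weakly lower semicontinuous, $H(y,\bar x)\le0$. Thus $\bar x\in GEP(F,\phi)$ by Lemma 2.2(i).

Next, put $c_n=T(t_n)w_n$, so that $c_n\rightharpoonup\bar x$. For each $t\ge0$, uniform asymptotic regularity gives $Jc_n-JT(t)c_n\to0$. Uniform continuity of $J^{-1}$ on bounded sets then gives $c_n-T(t)c_n\to0$. Thus $\bar x\in Fix(U)$ by Definition 2.1(b).

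The same two arguments apply to $\bar y$. So $\bar{\mathbf x}\in\Gamma$ and $\Delta(\bar{\mathbf x},\mathbf a)<\mu$, contrary to the choice of $\mathbf z$. This proves (3.5).

If (3.5) holds for $n\ge n_0$, then

$$d_{n+1}-\varepsilon\le(d_{n_0}-\varepsilon)\prod_{k=n_0}^n(1-\alpha_k)\to0,$$

because $\sum\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $d_n\to0$, and (2.5) gives $\mathbf x_n\to\mathbf z$. □

**Remark 3.1.** The uniform Lipschitz hypothesis of [1] is unnecessary because we apply Definition 2.1(b) to $T(t_n)w_n$ rather than to $w_n$. The proof also makes no use of total convexity of $f$ and $g$, or of uniform convexity or uniform smoothness of $E_3$.

**Remark 3.2.** The constants in (2.1) can always be enlarged. If $C_q$ and $D_q$ are more than twice some constants for which (2.1) holds, the printed step-size conditions of [1] imply (H4) for those smaller constants. Theorem 3.1 therefore covers that reading of the printed conditions. In Hilbert spaces, with $p=2$ and $C_2=D_2=1$, (H4) becomes $\rho(\|A\|^2+\|B\|^2)<2$, the upper bound also used in [5].

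As an application, we obtain a result for split equality convex minimization.

**Corollary 3.1.** *Let the spaces be as in Theorem 3.1, and let $h:C\to\mathbb R$ and $k:Q\to\mathbb R$ be convex and lower semicontinuous. Take $F(x,x')=h(x')-h(x)$, $G(y,y')=k(y')-k(y)$, $\phi=\psi=0$, and $f,g$ equal to $\frac1p\|\cdot\|^p$. Under* (H2)–(H4), *the sequence* (1.2) *converges strongly to a pair $(x^*,y^*)\in Fix(U)\times Fix(V)$ such that $x^*$ minimizes $h$, $y^*$ minimizes $k$, and $Ax^*=By^*$.*

*Proof.* These bifunctions satisfy Assumptions 2.1 and 2.2, and their equilibria are the minimizers of $h$ and $k$. Lemma 2.2(iii) gives (H1), so Theorem 3.1 applies. □

## 4. Numerical Examples

The following iterations can be computed exactly. Each satisfies the hypotheses printed in [1] and two of our three corrections, yet fails to converge to a point of $\Gamma$.

In all three examples the spaces are Euclidean, $p=q=2$ and $C_2=D_2=1$. Both semigroups consist of identity mappings, $u=0$, $v=0$, $\alpha_n=1/(n+2)$, $\beta_n=1/2$ and $s_n=t_n=n$. Unless stated otherwise, the bifunctions vanish and $f,g$ are $\frac12\|\cdot\|^2$. Note that $\prod_{k=1}^{n-1}(1-\alpha_k)=2/(n+1)$.

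**Example 4.1 (step size).** Let $E_1=E_2=E_3=C=Q=\mathbb R$, and let $A$ and $B$ be the identity. The printed conditions allow $\rho=2$ and any constant step $\gamma_n=\gamma\in(1,2)$. From $(x_1,y_1)=(1,-1)$ we obtain $y_n=-x_n$ and $x_{n+1}=(1-\alpha_n)(1-2\gamma)x_n$. Hence

$$|x_n|=\frac{2(2\gamma-1)^{n-1}}{n+1}\to\infty,$$

although $\Gamma$ is the whole diagonal. Here (H4) requires $\rho<1$, and every constant step greater than $1$ fails. Thus the bound $q$ in (H4) cannot in general be increased.

**Example 4.2 (resolvents).** Let $E_1=C=\mathbb R^2$, $E_2=E_3=\mathbb R$, $Q=\{0\}$, $A(s,t)=t$ and $By=y/2$. Take $\gamma_n=1$ and $\rho=3/2$, so that (H4) holds. Put

$$F(x,y)=\langle Mx,y-x\rangle,\qquad M(s,t)=(t,-s),\qquad f(s,t)=s^2-3st+\tfrac52t^2.$$

Then $F$ satisfies Assumption 2.1 and $\Gamma$ consists of the origin. The function $f$ is a positive definite quadratic form, so it has all the properties required in [1].

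The resolvent is the linear map $(\nabla f+M)^{-1}\nabla f$. It sends $(1,0)$ to $(2,1)$, because $(\nabla f+M)(2,1)=(2,-3)=\nabla f(1,0)$. The step from $u_n$ to $w_n$ sets the second coordinate to zero. Starting at $x_1=(1,0)$, we get $x_{n+1}=2(1-\alpha_n)x_n$, and so

$$x_n=\Big(\frac{2^n}{n+1},\,0\Big),$$

which is unbounded.

**Example 4.3 (skew-symmetry).** Let $E_1=E_2=E_3=\mathbb R$, $C=[-1,1]$ and $Q=\{0\}$, with $A$ and $B$ the identity. Take $\gamma_n=1/4$ and $\rho=1/2$, so that (H4) holds. The bifunction $\phi(x,y)=-\frac12xy-1$ satisfies the printed assumption, since on $C\times C$

$$\phi(x,x)-\phi(x,y)-\phi(y,x)-\phi(y,y)=2-\tfrac12x^2+xy+\tfrac12y^2>0.$$

Here $\Gamma=\{(0,0)\}$, and the resolvent for $f=\frac12|\cdot|^2$ sends $x$ to the point of $C$ nearest to $2x$. Start at $x_1=1$. By induction, $u_n=1$ and $x_{n+1}=\frac34(1-\alpha_n)\ge\frac12$. Hence $(x_n,y_n)\to(\frac34,0)\notin\Gamma$.

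## 5. Conclusion

The main theorem of [1] fails as printed. It holds once the step size is bounded jointly, the resolvents are compatible with the Bregman distance, and skew-symmetry has its usual sign. Under these corrections and the remaining hypotheses in (H1)–(H4), the single recursion (3.4) gives strong convergence to the Bregman projection of the anchor onto the solution set, with no Lipschitz condition on the semigroups.
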